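# Subset linearity in trace pursuit for binary and skewed predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Trace pursuit selects variables without a model for the response. It assumes instead that, within each population, every predictor has a linear regression on every subset of the others. We ask which binary or skewed predictors can satisfy this subset linearity condition. For binary predictors we find all solutions, with empty cells allowed. They are independent products of laws from four infinite families (trees, chains, rings and urns) and two exceptional families in dimensions three and four. For predictors of any type, we find all correlation matrices under which the condition is compatible with skewness. Whenever the condition fails, stepwise trace pursuit is inconsistent for some response. We also give a sharp bound on the number of predictors for which the condition can survive the pooling of populations.

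**KEYWORDS** Trace pursuit; subset linearity; binary predictors; skewness; multi-population data

## 1. Introduction

Many high-dimensional data sets consist of indicators, genotypes or counts, collected from several populations. A regression model is hard to specify for such data, which makes model-free variable selection attractive. However, selection methods based on inverse regression make assumptions about the predictors. These are usually justified by elliptical distributions, which cannot be binary or skewed.

Let $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ be the predictor vector, $Y$ the response and $W\in\{1,\dots,K\}$ the population label. The target of selection is a minimal index set $\mathcal A$ with

$$Y\perp\!\!\!\perp \mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},W).\tag{1}$$

Yu, Dong, and Zhu (2016) introduced trace pursuit for one population, and Huo, Wen, and Yu (2018) extended it to several. Both papers assume that, within each population,

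$$\mathrm E(X_j\mid \mathbf X_{\mathcal F})\text{ is affine in }\mathbf X_{\mathcal F}\text{ for every }\mathcal F\text{ and every }j\notin\mathcal F.\tag{2}$$

We call such a vector *subset linear*.

If linear regressions are required for all linear combinations of the predictors, the distribution must be elliptical (Nimmo-Smith 1979; Eaton 1986). Condition (2) involves only coordinates, so that theorem does not apply. Nor does the approximate linearity of most projections (Hall and Li 1993), since coordinate projections need not be typical.

In probability, systems with linear regressions are called harnesses (Hammersley 1967; Williams 1973). Bryc (2001) studied stationary ones with quadratic conditional variances. Known binary examples include the zero-field Ising ring (Glauber 1963) and the Pólya urn (see Diaconis and Ylvisaker 1979). Qaqish (2003) constructed binary laws whose regressions are linear along one ordering of the variables, whereas (2) requires this along every ordering. Moment identities implied by linear regressions have recently been used in causal discovery (Mesters, Ribot, Seigal, and Zwiernik 2026).

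In this paper we classify the binary solutions of (2), and the correlation matrices of its skewed solutions. We assume no stationarity, exchangeability or positivity, and nothing about conditional variances. To our knowledge, neither classification has been given before.

Section 2 reviews trace pursuit. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Trace pursuit for multiple groups

Predictor vectors are assumed throughout to have finite, nonsingular covariance matrices. Let $p_w=\Pr(W=w)>0$ and $\boldsymbol\Sigma_{w\mathcal F}=\mathrm{Var}(\mathbf X_{\mathcal F}\mid W=w)$. Let $\tilde Y$ label the slice containing $Y$ within its group. Building on sliced inverse regression (Li 1991), Huo et al. (2018) use the kernel matrix

$$\mathbf M_{\mathcal F}=\sum_{w=1}^K p_w\boldsymbol\Sigma_{w\mathcal F}^{-1/2}\,\mathrm{Var}\{\mathrm E(\mathbf X_{\mathcal F}\mid\tilde Y,W)\mid W=w\}\,\boldsymbol\Sigma_{w\mathcal F}^{-1/2}.$$

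Let $e_{j|\mathcal F}$ be the standardised residual from the least squares regression of $X_j$ on $(1,\mathbf X_{\mathcal F})$, computed within each group. Block inversion gives, whether or not (2) holds,

$$\Delta_{j|\mathcal F}:=\mathrm{tr}(\mathbf M_{\mathcal F\cup j})-\mathrm{tr}(\mathbf M_{\mathcal F})=\mathrm E\big[\{\mathrm E(e_{j|\mathcal F}\mid\tilde Y,W)\}^2\big].\tag{3}$$

For a random sample of size $n$, the test statistic is $T_{j|\mathcal F}=n\hat\Delta_{j|\mathcal F}$. Stepwise trace pursuit (STP) alternates additions and deletions. It can stop at $\mathcal F$ only if no $T_{j|\mathcal F}$ exceeds the addition cut-off. Under (2), $\Delta_{j|\mathcal F}=0$ whenever $\mathcal A\subseteq\mathcal F$ (Huo et al. 2018, Theorem 3.1).

## 3. Predictors satisfying subset linearity

### 3.1. Necessity of the condition

We first record that (2) cannot be weakened if the response is to be arbitrary.

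**Proposition 3.1:** *Suppose (2) fails in some group. Then there are a binary response, a minimal set $\mathcal A$ satisfying (1), and $j\notin\mathcal A$ with $\Delta_{j|\mathcal A}>0$. If the addition cut-off is $o(n)$, the probability that STP stops at $\mathcal A$ tends to zero.*

The next two subsections concern the predictors in one group. Write $Z_j$ for the standardised version of $X_j$, and put $\rho_{ij}=\mathrm E(Z_iZ_j)$ and $s_j=\mathrm E(Z_j^3)$. The *blocks* of $\mathbf X$ are the connected components of the graph joining correlated predictors. A vector, or its correlation matrix, is *irreducible* if there is only one block.

### 3.2. Binary predictors

Binary variables are coded as $\pm1$ unless stated otherwise.

**Theorem 3.1:** *A binary vector is subset linear if and only if its blocks are independent and each block, after relabelling and changes of sign, has one of the following laws. Here $p$ denotes the size of the block.*

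1. ***Tree.*** *The predictors are indexed by the edges of a tree. A vertex is drawn with arbitrary positive probabilities, and $X_j$ records on which side of edge $j$ it lies.*

2. ***Chain.*** *With $x_0=x_{p+1}=1$,*
$$\Pr(\mathbf x)\propto\exp\Big(\sum_{j=0}^pJ_jx_jx_{j+1}\Big).$$

3. ***Ring.*** *Here $p\ge3$. Either $\Pr(\mathbf x)\propto\exp(\sum_{j=1}^pJ_jx_jx_{j+1})$ with $x_{p+1}=x_1$, or $\Pr(\mathbf x)=\Pr(-\mathbf x)$ and the support consists of the $2p$ sequences with at most one sign change.*

4. ***Urn.*** *For some $0<\pi<1$ and $\gamma>-1/p$, a point with $k$ positive coordinates has probability*
$$\frac{\prod_{r=0}^{k-1}(\pi+r\gamma)\prod_{r=0}^{p-k-1}(1-\pi+r\gamma)}{\prod_{r=0}^{p-1}(1+r\gamma)}.$$

5. ***Triple.*** *Here $p=3$ and, for some $\theta$ and all $\{i,j,k\}=\{1,2,3\}$,*
$$s_i=\theta(\rho_{jk}+\rho_{ij}\rho_{ik}),\qquad \mathrm E(Z_1Z_2Z_3)=2\theta\rho_{12}\rho_{13}\rho_{23}.\tag{4}$$

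6. ***Quadruple.*** *Here $p=4$ and, with $h=x_1(g_2x_2+g_3x_3+g_4x_4)$,*
$$\Pr(\mathbf x)\propto\begin{cases}1,&x_1x_2x_3x_4=-1,\\(1+h)/(1-h),&x_1x_2x_3x_4=1.\end{cases}$$

The parameters range over all real values giving a probability distribution with nonsingular covariance. The families overlap in small dimensions.

A general binary law has $2^p-1$ parameters, while each listed family has at most $p+1$. If no cell is empty, the graph of nonzero partial correlations in a block must be a path, a cycle or a complete graph. A single predictor with four neighbours then forces its whole block to be exchangeable up to signs. Since (2) passes to subvectors, the theorem also constrains the binary part of any mixed predictor vector.

**Corollary 3.1:**

(a) *Suppose a subset linear vector contains the dummy variables of two factors, one of which has at least three levels. If every combination of levels is possible, the factors are independent.*

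(b) *A sum of independent copies of a binary vector is subset linear if and only if that vector is as in Theorem 3.1.*

Part (b) settles the case of genotype counts under random mating. The tree family corresponds to haplotypes with a perfect phylogeny. Thus independent blocks of this kind satisfy (2), whatever the haplotype frequencies in each population.

The theorem also classifies the reversible finite noisy voter models, with arbitrary weights and signs (for the basic model, see Granovsky and Madras 1995). Such a model resamples each site with a mean in $(-1,1)$ that is affine in the other sites. Detailed balance says exactly that these are the conditional means of the stationary law. The reversible models therefore correspond to the strictly positive laws in Theorem 3.1.

### 3.3. Skewed predictors

We now allow predictors of any type. A *forest order* is a strict partial order $\prec$ in which the elements above any given element are totally ordered.

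**Theorem 3.2:** *Let $\mathbf R=(\rho_{ij})$ be an irreducible positive definite correlation matrix with $p\ge2$. The following are equivalent.*

(a) *Some subset linear vector has correlation matrix $\mathbf R$, finite third moments and at least one nonzero $s_j$.*

(b) *There are a forest order, nonzero reals $\lambda_1,\dots,\lambda_p$ and a real $c$ such that, for $i\neq j$,*

$$\rho_{ij}=\begin{cases}\lambda_j/\lambda_i,& i\prec j,\\ c/(\lambda_i\lambda_j),& i,j\text{ incomparable}.\end{cases}\tag{5}$$

*For every vector in (a), these objects can be chosen so that $s_j=\lambda_j+c/\lambda_j$ and $\lambda_j^2\ge|c|$ for all $j$.*

Apart from discrete choices, the marginal skewnesses and one further number therefore determine every correlation. Counts over nested or disjoint sets give familiar instances of (5): multinomial counts have $c<0$, Poisson counts have $c=0$, and negative multinomial counts have $c>0$.

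**Corollary 3.2:** *If the components of a subset linear vector have the same nonzero skewness, then each block is equicorrelated.*

In particular, identically distributed predictors with nonzero skewness and correlations $\rho^{|i-j|}$, $\rho\ne0$, never satisfy (2) when $p\geq3$.

### 3.4. Pooling the groups

The simulations of Huo et al. (2018) show that ignoring $W$ can hide active predictors. Ignoring $W$ can also destroy (2), and so produce false selections.

**Proposition 3.2:** *Let $K\ge2$. Suppose the predictors are independent within each group, and each predictor has $K$ distinct group means. If the pooled vector is subset linear, then $p\le2K-1$. Binary predictors attain this bound for every $K$.*

## 4. Numerical studies

The values below are computed from (3); no simulation is involved. For a response in $\{0,1\}$ and a single group, (3) equals $\{\mathrm E(e_{j|\mathcal F}Y)\}^2/\mathrm{Var}(Y)$.

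*Model I.* Let $X_1,X_2,X_3$ be a stationary Markov chain on $\{0,1\}$ with mean $\pi$ and correlations $\rho^{|i-j|}$. Let $Y=X_1X_3$, so that $X_2$ is inactive.

The least squares coefficients of $Z_2$ on $(Z_1,Z_3)$ both equal $\rho/(1+\rho^2)$. The moments $\mathrm E(Z_1Z_2Z_3)$, $\mathrm E(Z_1^2Z_3)$ and $\mathrm E(Z_1Z_3^2)$ all equal $\rho^2s_1$. With $q=\pi^2+\rho^2\pi(1-\pi)$, we obtain

$$\Delta_{2|\{1,3\}}=\frac{\pi(1-\pi)(1-2\pi)^2\rho^4(1-\rho)^4}{(1-\rho^4)\,q(1-q)}.$$

**Table 1.** Trace increment of the inactive predictor in Model I with $\rho=0.5$.

| $\pi$ | 0.5 | 0.3 | 0.2 | 0.1 | 0.05 |
|---|---|---|---|---|---|
| Increment | 0 | 0.0011 | 0.0033 | 0.0076 | 0.0113 |

Only the symmetric chain in this table belongs to the list in Theorem 3.1.

*Model II.* Take two equally likely groups. Within each, $X_1,\dots,X_4$ are independent signs, with mean $\mu$ in one group and $-\mu$ in the other. Let $Y=X_1X_2X_3$ in both.

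The multi-population increment of $X_4$ is zero. After pooling, the predictors have common correlation $\rho=\mu^2$ and $\mathrm E(X_1X_2X_3X_4)=\rho^2$. The pooled increment is

$$\Delta_{4|\{1,2,3\}}=\frac{4\rho^4(1-\rho)}{(1+2\rho)(1+3\rho)}.$$

For $\mu=0.8$ and $n=400$, this gives $n\Delta_{4|\{1,2,3\}}\approx14.5$, although the two groups have the same regression.

## 5. Conclusion and discussion

Subset linearity is the exact condition under which inactive predictors have zero trace increments, given the active set, for every response. We have found all its binary solutions and the correlation matrices of all its skewed solutions. Both lists are short, but they include useful designs that are far from elliptical, such as nested indicators and nested counts.

Our results concern the exact condition. As Table 1 shows, a violation may be small and matter only in large samples. We have not classified approximately subset linear laws, or non-binary laws whose third moments all vanish.

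## Appendix

**Proof of Proposition 3.1:** Work within a group where (2) fails. Choose a smallest $\mathcal F$ for which it fails, for some $j$. Then $g(\mathbf X_{\mathcal F})=\mathrm E(e_{j|\mathcal F}\mid\mathbf X_{\mathcal F})$ has mean zero and is not almost surely zero. Put $Y=1\{g(\mathbf X_{\mathcal F})>0\}$ in all groups, with its values as slices. In the chosen group $\mathrm E(e_{j|\mathcal F}Y)>0$, so $\Delta_{j|\mathcal F}>0$.

For $\mathcal B\subsetneq\mathcal F$, the regression $\mathrm E(e_{j|\mathcal F}\mid\mathbf X_{\mathcal B})$ is affine by minimality, and hence zero. If $\mathcal B$ satisfied (1), we would get $\mathrm E(e_{j|\mathcal F}Y)=0$. Thus $\mathcal A=\mathcal F$ is minimal. Finally, $T_{j|\mathcal A}/n\to\Delta_{j|\mathcal A}>0$ by the law of large numbers. ∎

The theorems need four lemmas. Put $\boldsymbol\Omega=(\omega_{ij})=\mathrm{Var}(\mathbf X)^{-1}$ and $\mathbf e=\boldsymbol\Omega(\mathbf X-\mathrm E\mathbf X)$. Let $G$ be the graph joining distinct $i,j$ when $\omega_{ij}\neq0$. It is connected exactly when $\mathbf X$ is irreducible.

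The symmetry argument in part (b) below is standard for harnesses (see Williams 1973). Part (c) uses the sequential construction of Qaqish (2003).

**Lemma A.1:**

(a) *$\mathbf X$ is subset linear if and only if $\mathrm E(e_j\mid\mathbf X_{-j})=0$ for all $j$. In that case no predictor is a function of the others, and*

$$\mathrm E(X_j\mid\mathbf X_{-j})=L_j(\mathbf X):=b_{j0}+\sum_{k\ne j}b_{jk}X_k,\qquad b_{jk}=-\omega_{jk}/\omega_{jj}.$$

(b) *Let $\mathbf X$ be binary and subset linear, and let $C$ induce a connected subgraph of $G$. Given any possible value of $\mathbf X_{C^c}$, the vector $\mathbf X_C$ is either constant or subset linear and irreducible. In the latter case it has the same slopes $b_{jk}$ and covariance proportional to $\boldsymbol\Omega_{CC}^{-1}$.*

(c) *A binary subset linear vector has independent blocks. If it is irreducible, no other binary law has the same conditional means $L_1,\dots,L_p$.*

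**Proof:** (a) The variable $e_j/\omega_{jj}$ is the least squares residual of $X_j$ on the others. This gives necessity and the formula. It also shows that $X_j$ is not a function of the others, because the residual has positive variance. Conversely, the stated condition implies $\mathrm E(\mathbf e_{\mathcal F^c}\mid\mathbf X_{\mathcal F})=0$. Inverting $\boldsymbol\Omega_{\mathcal F^c\mathcal F^c}$ gives (2).

(b) The conditional law has affine full conditional means with the same slopes. Its covariance $\boldsymbol\Gamma$ therefore makes $\mathbf D=\boldsymbol\Omega_{CC}\boldsymbol\Gamma$ diagonal. Since $\mathbf D\boldsymbol\Omega_{CC}$ is symmetric, the diagonal entries of $\mathbf D$ agree along edges. Hence $\boldsymbol\Gamma=\tau\boldsymbol\Omega_{CC}^{-1}$ with $\tau\ge0$. If $\tau>0$, apply (a).

(c) The mean and covariance determine each $\mathrm E(X_j\mid X_1,\dots,X_{j-1})$, and hence the binary law. The product of the block marginals is subset linear with the same two moments, so the blocks are independent.

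In the irreducible case, the $L_j$ determine the mean because $\boldsymbol\Omega$ is invertible. They determine the covariance up to a factor, as in (b). The identity $\mathrm{Var}(X_1)=1-(\mathrm EX_1)^2$ fixes the factor. ∎

For $i\ne j$, define $u_{ij}$ and $u_{ji}$ as the unique solution of

$$s_i=u_{ij}+\rho_{ij}u_{ji},\qquad s_j=\rho_{ij}u_{ij}+u_{ji}.\tag{A1}$$

Call three distinct indices *linked* if at least two of their three correlations are nonzero. Call $j$ a *middle* of such a triple if $\rho_{ik}=\rho_{ij}\rho_{jk}$. Then $|\rho_{ik}|$ is nonzero and strictly the smallest of the three, so there is at most one middle.

**Lemma A.2:** *Let $\mathbf X$ be subset linear with finite third moments. For $i\neq j$ and all $k$,*

$$\mathrm E(Z_i^2Z_k)=\rho_{ik}s_i,\qquad \mathrm E(Z_iZ_jZ_k)=\rho_{ij}(\rho_{ik}u_{ij}+\rho_{jk}u_{ji}).\tag{A2}$$

*In a linked triple, $u_{ij}=u_{ik}$ if $i$ is not a middle, and $u_{ij}+u_{ik}=s_i$ if it is. A linked triple without a middle satisfies (4).*

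**Proof:** Replace $Z_k$ by its regression on $Z_i$, and then by its regression on $(Z_i,Z_j)$. This gives (A2).

Suppose $j$ is a middle, and put $x=\rho_{ij}$ and $y=\rho_{jk}$. Applying (A2) to the pairs $ij$ and $ik$ gives $s_j=xu_{ik}+yu_{ki}$. Also $s_i=u_{ik}+xyu_{ki}$. Uniqueness in (A1) yields $u_{ij}=u_{ik}$ and $u_{ji}=yu_{ki}$. By symmetry, $u_{kj}=u_{ki}$ and $u_{jk}=xu_{ik}$. Hence $u_{ji}+u_{jk}=s_j$.

If there is no middle, the three numbers $f_i=\rho_{jk}-\rho_{ij}\rho_{ik}$ are nonzero. With $\kappa=\mathrm E(Z_iZ_jZ_k)$, (A2) gives three linear equations

$$(1-\rho_{ij}^2)\kappa=\rho_{ij}(f_js_i+f_is_j)$$

in $(s_i,s_j,s_k,\kappa)$. Their solution space has dimension at most one. Indeed, if no correlation vanishes, $\kappa=0$ forces $s_i/f_i=-s_j/f_j$ for all three pairs, so all skewnesses vanish. If $\rho_{ij}=0$, then $\kappa=0$ and $s_i/f_i=s_j/f_j=-s_k/f_k$.

Taking $u_{ij}=\theta\rho_{jk}$ for all orderings gives a one-dimensional family of solutions, namely (4). It is therefore the general solution, and it has $u_{ij}=u_{ik}$. ∎

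Call a pair of binary variables *incomplete* if it takes at most three of its four values. Every pair in a tree law is incomplete; the link between such pairs and trees goes back to Buneman (1971).

We shall use the regressions of a tree law. Let edge $j$ have ends $v,v'$, with probabilities $\pi_v,\pi_{v'}$. For each other edge $k$ meeting $j$, let $\xi_k$ indicate that the random vertex lies on the side of $k$ away from $j$. These events are disjoint, and $\xi_k$ is affine in $X_k$. Given $\mathbf X_{-j}$, the probability of the $v$-side of $j$ is

$$\sum_{k\ni v}\xi_k+\frac{\pi_v}{\pi_v+\pi_{v'}}\Big(1-\sum_k\xi_k\Big).\tag{A3}$$

This is affine and involves only edges meeting $j$.

**Lemma A.3:** *An irreducible binary subset linear vector has a tree law if its support has at most $p+1$ points, or if some pair is incomplete.*

**Proof:** In the first case, nonsingularity gives exactly $p+1$ points. Since $X_j$ is not a function of the others, two support points differ only in coordinate $j$. These $p$ edges of the cube have distinct directions, so they contain no cycle. They form a tree spanning the support, and $X_j$ changes only across edge $j$.

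Now let $(X_1,X_2)$ be incomplete. Recode in $\{0,1\}$ so that $X_1X_2=0$. Let $X_3$ be correlated with one of them. We claim that the triple takes at most four values. Use the slopes of this subvector.

If $b_{12}=0$, then $\mathrm E(X_1\mid X_3)\mathrm E(X_2\mid X_3)=\mathrm E(X_1X_2\mid X_3)=0$. Each value of $X_3$ therefore allows at most two points.

If $b_{12}\ne0$, Lemma A.1(b) shows that each value of $X_3$ allows one or three points. If both allowed three, then $\mathrm E(X_1\mid X_2=1,X_3)=0$ for both values, giving $b_{13}=0$. Likewise $b_{23}=0$, so $X_3$ would be uncorrelated with the pair. The claim follows.

All pairs in this triple are thus incomplete, since a complete pair would determine the third variable. Take a maximal set of pairwise incomplete predictors containing $X_1,X_2$. By the claim, any predictor correlated with a member could be added. Irreducibility shows that the set contains all predictors.

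Sauer's lemma (Sauer 1972) states that a subset of $\{0,1\}^p$ with no complete two-coordinate projection has at most $p+1$ points. The first case now applies. ∎

The next lemma starts from the usual compatibility condition for full conditionals (Brook 1964). The difficulty is that empty cells may prevent us from comparing coefficients in it.

**Lemma A.4:** *Let $\mathbf X$ be irreducible, binary and subset linear, and suppose its law is not a tree law. For every edge $ij$ of $G$, with $k,l$ ranging over $\{0,\dots,p\}\setminus\{i,j\}$,*

$$b_{ji}b_{ik}b_{il}=b_{ij}b_{jk}b_{jl}\qquad(k\ne l),\tag{A4}$$

$$b_{ji}\Big(1+b_{ij}^2-\sum_kb_{ik}^2\Big)=b_{ij}\Big(1+b_{ji}^2-\sum_kb_{jk}^2\Big).\tag{A5}$$

**Proof:** Write $L_i=\alpha+b_{ij}x_j$ and $L_j=\beta+b_{ji}x_i$, where $\alpha,\beta$ depend on the remaining coordinates. Condition on those coordinates, and let $m_i,m_j$ be the resulting means. Then

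$$m_i=\alpha+b_{ij}m_j,\qquad m_j=\beta+b_{ji}m_i,\qquad \alpha m_j+b_{ij}=\beta m_i+b_{ji}.$$

The last equation computes the conditional mean of $X_iX_j$ in two ways. Since $0<b_{ij}b_{ji}<1$, we can eliminate $m_i,m_j$ to get

$$b_{ji}(1+b_{ij}^2-\alpha^2)=b_{ij}(1+b_{ji}^2-\beta^2)\quad\text{on the support.}\tag{A6}$$

It suffices to prove (A4) for $k,l\ge1$. Using $x_k^2=1$, the difference of the two sides of (A6) is then affine. It vanishes identically by nonsingularity, which gives the remaining assertions.

Suppose (A4) fails for some $k,l\ge1$. One side is nonzero, so we may assume that $i$ is adjacent to $j,k,l$. Start with $C=\{i,j,k,l\}$ and add adjacent vertices one at a time. We show that at every stage, each nonconstant conditional law of $\mathbf X_C$ given $\mathbf X_{C^c}$ is a tree law. At the final stage this contradicts the hypothesis.

For the initial $C$, apply (A6) to the conditional law. It is a multilinear relation in $(x_k,x_l)$ with a nonzero coefficient of $x_kx_l$. That pair is therefore incomplete, and Lemma A.3 applies.

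For the induction step, take a nonconstant conditional law on $C\cup\{a\}$. By Lemma A.1(b) it is irreducible and subset linear. Given either value of $X_a$, the vector $\mathbf X_C$ is constant or has a tree law. If it is constant for one value, there are at most $|C|+2$ support points, and Lemma A.3 applies.

Otherwise we have two tree laws on $C$, with the same correlation matrix by Lemma A.1(b). By (A3), edge $i$ of the first tree meets at least three other edges. Some vertex therefore has three incident edges, which we relabel $1,2,3$. Recode their predictors in $\{0,1\}$ so that, in the first law, they indicate disjoint events. Their three correlations are negative.

In the second law, each of these pairs is incomplete and negatively correlated, so it misses $(1,1)$ or $(0,0)$. All three miss the same cell. Otherwise, after relabelling, $X_1\le1-X_2\le X_3$, which makes $X_1$ and $X_3$ positively correlated.

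If they all miss $(0,0)$, then $X_1+X_2+X_3$ is at most one in the first law and at least two in the second. This makes $X_a$ a function of the others, which is impossible. They therefore all miss $(1,1)$. So $(X_1,X_2)$ is incomplete in the law on $C\cup\{a\}$, and Lemma A.3 completes the induction. ∎

**Proof of Theorem 3.1:** By Lemma A.1 we may assume irreducibility, and need only consider regressions on all other predictors.

*Sufficiency.* Trees are covered by (A3). For chains and the first kind of ring, the conditional mean is $\tanh(J_{j-1}x_{j-1}+J_jx_{j+1})$. This is an odd function of two signs, and so is linear in them.

For the second kind of ring, set $x_0=-x_p$ and $x_{p+1}=-x_1$. Let $\pi_j$ be the probability of a sign change between $j$ and $j+1$. The conditional mean of $X_j$ is $(\pi_jx_{j-1}+\pi_{j-1}x_{j+1})/(\pi_{j-1}+\pi_j)$.

In an urn, given $k$ positive values among the others, $X_j=1$ with probability $(\pi+k\gamma)/\{1+(p-1)\gamma\}$.

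For a binary triple, the first identity of (A2) is automatic, and (4) gives the second. The least squares residual of $Z_k$ is thus orthogonal to $1,Z_i,Z_j,Z_iZ_j$, which span all functions of the pair.

For a quadruple, put

$$b_{12}=b_{34}=g_2,\quad b_{13}=b_{24}=g_3,\quad b_{14}=b_{23}=g_4,\quad b_{kj}=b_{jk},\quad b_{j0}=0.\tag{A7}$$

At a point with coordinate product $1$, we have $x_jL_j=h$ for every $j$. The conditional probability of its $j$th coordinate is $(1+h)/2$, so the conditional mean is $L_j$.

*Necessity.* Suppose the law is not a tree law. Then $p\geq 2$, every pair is complete, and Lemma A.4 applies. Let $N_j=\{k\in\{0,\dots,p\}\setminus\{j\}:b_{jk}\ne0\}$.

**Case 1: every $|N_j|\le2$.** The graph $G$ is a path or a cycle, and intercepts can occur only at the ends of a path. Write $L_j=b_j^-x_{j-1}+b_j^+x_{j+1}$, using cyclic indices for a cycle and $x_0=x_{p+1}=1$ for a path. Completeness of pairs gives $|b_j^-|+|b_j^+|\le1$. On each edge, $b_j^+$ and $b_{j+1}^-$ have the same sign, and (A5) reads

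$$\frac{1+(b_j^+)^2-(b_j^-)^2}{b_j^+}=\frac{1+(b_{j+1}^-)^2-(b_{j+1}^+)^2}{b_{j+1}^-}.\tag{A8}$$

The left side has modulus $2$ exactly when $|b_j^-|+|b_j^+|=1$, and similarly on the right. So this equality holds for no $j$ or for every $j$.

In the first event, write $L_j=\tanh(J_j^-x_{j-1}+J_j^+x_{j+1})$. By the addition formula, (A8) says $\coth(2J_j^+)=\coth(2J_{j+1}^-)$. Thus $J_j^+=J_{j+1}^-$, and Lemma A.1(c) identifies a chain or a ring.

In the second event, $G$ is a cycle, since on a path $(X_1,X_2)$ would be incomplete. Call edge $(j,j+1)$ *broken* at $\mathbf x$ if $b_j^+x_jx_{j+1}<0$. At a support point, the conditional probability of its $j$th coordinate is $(1\pm|b_j^-|\pm|b_j^+|)/2$, with minus signs for broken edges.

Consequently, adjacent edges cannot both be broken. If exactly one edge at $j$ is broken, changing $x_j$ gives another support point and moves the break by one step. Two breaks could be moved until adjacent, so there is at most one.

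The parity of the number of breaks is fixed by the sign of $\prod_jb_j^+$. Having none would make the covariance singular, so there is always exactly one. Change signs so that $b_j^+>0$ for $j<p$. Moving the break around the cycle gives precisely the $2p$ sequences with at most one sign change. The intercepts vanish, so the law is symmetric by Lemma A.1(c). This is the second kind of ring.

Suppose from now on that some $|N_i|\ge3$. By (A4), $N_i\cup\{i\}=N_j\cup\{j\}$ for every neighbour $j$ in $G$. By connectedness this set, say $V$, is the same for all predictors. It equals $\{1,\dots,p\}$ or $\{0,\dots,p\}$.

**Case 2: $|V|\ge5$.** Fix predictors $i\neq j$. There are at least three ratios $b_{jk}/b_{ik}$ with $k\in V\setminus\{i,j\}$. By (A4), their pairwise products all equal $b_{ji}/b_{ij}$. They therefore have a common value $\eta_{ij}$, with $\eta_{ij}^2=b_{ji}/b_{ij}$.

The sums in (A5) cancel, leaving $(b_{ji}-b_{ij})(1-b_{ij}b_{ji})=0$. Hence $b_{ij}=b_{ji}$ and $\eta_{ij}=\pm1$. Change signs so that all $\eta_{1j}=1$. All intercepts are then equal, and $b_{1k}=b_{jk}=b_{kj}=b_{1j}$ for distinct $j,k>1$. By Lemma A.1(c) the law is exchangeable.

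Write $\Pr(X_1=1)=\pi$ and the common correlation as $\gamma/(1+\gamma)$. Nonsingularity gives $\gamma>-1/p$. By (2), given $k$ positive values among the first $r$ predictors, the next is positive with probability $(\pi+k\gamma)/(1+r\gamma)$. Multiplying gives the urn law.

**Case 3: $|V|=4$ and $p=3$.** No partial correlation vanishes, so the triple is linked and has no middle. Lemma A.2 gives (4).

**Case 4: $|V|=4$ and $p=4$.** The intercepts vanish. Put $d_i=\omega_{ii}$ and $g_{ij}=-\omega_{ij}/\sqrt{d_id_j}$, so that $b_{ij}=g_{ij}\sqrt{d_j/d_i}$.

For the edges $ij$ and $kl$, (A4) gives $g_{ik}g_{il}=g_{jk}g_{jl}$ and $g_{ik}g_{jk}=g_{il}g_{jl}$. Thus $g_{12}/g_{34}=g_{13}/g_{24}=g_{14}/g_{23}=\pm1$. Changing the sign of $X_1$ if needed makes this ratio $1$. Then (A5) becomes

$$(1-g_{ij}^2)(d_i-d_j)=(g_{ik}^2-g_{il}^2)(d_k-d_l).$$

Put $A_j=1-g_{1j}^2>0$ for $j=2,3,4$, labelled so that $A_2$ is largest. The edges $12$ and $34$ give

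$$A_2(d_1-d_2)=(A_4-A_3)(d_3-d_4),\qquad A_2(d_3-d_4)=(A_4-A_3)(d_1-d_2).$$

Since $|A_4-A_3|<A_2$, we get $d_1=d_2$ and $d_3=d_4$. The edge $13$ now gives $(A_3+A_2-A_4)(d_1-d_3)=0$. So all $d_i$ agree, and (A7) holds.

By Lemma A.1(c), the law is invariant under $\mathbf x\mapsto-\mathbf x$ and the three double transpositions of coordinates. These maps generate a group acting transitively on the eight points with product $-1$. Those points therefore share a probability $q$.

At any other point, the conditional means give $(1-h)\Pr(\mathbf x)=(1+h)q$. The four values of $1-h$ are the eigenvalues of $\boldsymbol\Omega/d_1$, so they are positive. This is the quadruple law. ∎

**Proof of Corollary 3.1:** (a) Restrict to the dummy variables. Those of the factor with at least three levels form incomplete, correlated pairs. By Lemma A.3 they lie in one tree block. A dummy of the other factor forms complete pairs with them, so it lies outside that block. Blocks are independent.

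(b) By Lemma A.1(a), a finitely supported vector is subset linear exactly when $\mathrm E\{e_j\exp(\mathbf t^{\mathrm T}\mathbf X)\}=0$ for all $j$ and all $\mathbf t$ with $t_j=0$. Passing to a sum of $m$ independent copies multiplies this expression by $\{\mathrm E\exp(\mathbf t^{\mathrm T}\mathbf X)\}^{m-1}>0$. ∎

**Proof of Theorem 3.2:** *(a) implies (b).* Put

$$c_{ij}=\rho_{ij}u_{ij}u_{ji}=u_{ij}(s_i-u_{ij}).$$

By Lemma A.2, this symmetric quantity is the same for all pairs in a linked triple. By irreducibility it has a common value $c$ over correlated pairs. If some pair is uncorrelated, then some linked triple contains an uncorrelated pair, and so $c=0$.

For any $j$ correlated with $i$, the roots of $z^2-s_iz+c$ are the real numbers $u_{ij}$ and $\rho_{ij}u_{ji}$. Fix a root $\lambda_i$ of largest modulus. If $\lambda_i=0$, then $u_{ij}=u_{ji}=0$, so $\lambda_j=0$ as well. By irreducibility all skewnesses would vanish. Hence $\lambda_i\ne0$, $s_i=\lambda_i+c/\lambda_i$ and $\lambda_i^2\ge|c|$.

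Define $i\prec j$ when $i\neq j$, $\rho_{ij}\ne0$ and $u_{ji}\ne\lambda_j$. In that case $\lambda_j=\rho_{ij}u_{ij}$, so

$$|\rho_{ij}u_{ji}|\le|\lambda_j|<|u_{ij}|.$$

Therefore $\lambda_i=u_{ij}$, $\rho_{ij}=\lambda_j/\lambda_i$ and $|\lambda_j|<|\lambda_i|$.

For an incomparable pair, $u_{ij}=\lambda_i$ and $u_{ji}=\lambda_j$. This holds by definition if the pair is correlated. Otherwise it follows from $c=0$ and (A1). In both cases $\rho_{ij}\lambda_i\lambda_j=c$, proving (5).

It remains to check that $\prec$ is a forest order. If $i\prec j\prec k$, then $u_{ji}\ne\lambda_j=u_{jk}$. By Lemma A.2, $j$ is the middle of this triple. Hence $\rho_{ik}\ne0$ and $u_{ki}=u_{kj}\ne\lambda_k$, so $i\prec k$.

If $i\prec j$ and $i\prec k$ with $j,k$ distinct and incomparable, then $u_{ji}\ne u_{jk}$ and $u_{ki}\ne u_{kj}$. The triple would have two middles, which is impossible.

*(b) implies (a).* Define $s_i=\lambda_i+c/\lambda_i$. These are not all zero, since otherwise (5) gives $|\rho_{ij}|=1$. The solution of (A1) is $u_{ij}=c/\lambda_i$ if $j\prec i$, and $u_{ij}=\lambda_i$ otherwise.

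Define an array $\kappa_{ijk}$ by the right sides of (A2). We claim it is symmetric. For repeated indices this follows from (A1). For distinct indices, substituting (5) shows that every ordering gives the following value.

| Order on the triple | Value of $\kappa_{ijk}$ |
|---|---|
| No comparable pair | $2c^2/(\lambda_i\lambda_j\lambda_k)$ |
| $i,j\prec k$, with $i,j$ incomparable | $2c\lambda_k/(\lambda_i\lambda_j)$ |
| $i\prec j\prec k$ | $\rho_{ik}s_j$ |
| $i\prec j$, with $k$ incomparable to both | $\rho_{ik}s_j$ |

These are all the forest orders on three elements.

Let $P(\mathbf t)=\sum_{a,b,k}\kappa_{abk}t_at_bt_k$, $\boldsymbol\Omega=\mathbf R^{-1}$ and $D_j=\sum_k\omega_{jk}\,\partial/\partial t_k$. By (A2), the vector $(\kappa_{abk})_k$ is a combination of columns $a$ and $b$ of $\mathbf R$. Thus $\sum_k\omega_{jk}\kappa_{abk}=0$ unless $j\in\{a,b\}$, and $D_jP=0$ when $t_j=0$. Also $D_j(\mathbf t^{\mathrm T}\mathbf R\mathbf t)=2t_j$. Set

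$$\phi(\mathbf t)=\exp(-\mathbf t^{\mathrm T}\mathbf R\mathbf t/2)-\frac{\mathrm i\varepsilon}{6}P(\mathbf t)\exp(-\mathbf t^{\mathrm T}\mathbf R\mathbf t/4).$$

The second term is the Fourier transform of $\varepsilon$ times a real polynomial times the $N(\mathbf 0,\mathbf R/2)$ density. For small $\varepsilon>0$, the modulus of that function is at most the $N(\mathbf 0,\mathbf R)$ density. So $\phi$ is the characteristic function of a vector $\mathbf Z$ with mean zero, covariance $\mathbf R$ and skewnesses $\varepsilon s_j$.

Finally, $D_j\phi=0$ when $t_j=0$. This says that $\mathrm E\{(\boldsymbol\Omega\mathbf Z)_j\mid\mathbf Z_{-j}\}=0$, and Lemma A.1(a) gives subset linearity. ∎

**Proof of Corollary 3.2:** In a block of size at least two, each $\lambda_j$ is a root of largest modulus of the same polynomial $z^2-sz+c$. Its roots are real and $s\ne0$, so all $\lambda_j$ agree. Since $|\rho_{ij}|<1$, no two indices are comparable. By (5), all correlations in the block are equal. ∎

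**Proof of Proposition 3.2:** If $p\ge2K$, pass to a subvector of size $2K$. Let $m_{wk}$ be the group means, and let $\boldsymbol\Omega$ and $\mathbf e$ refer to the pooled law. Fix $i\ne j$, and split the other indices into pairs $(a_w,b_w)$, $w=2,\dots,K$. Put

$$g=(X_i-m_{1i})\prod_{w=2}^K(X_{a_w}-m_{wa_w})(X_{b_w}-m_{wb_w}).$$

Subset linearity gives $\mathrm E(e_jg)=0$. Each group $w\ge2$ contributes zero, because every term of $e_j$ leaves at least one independent centred factor untouched. Group 1 contributes

$$p_1\omega_{ji}\mathrm{Var}(X_i\mid W=1)\prod_{w=2}^K(m_{1a_w}-m_{wa_w})(m_{1b_w}-m_{wb_w}).$$

Hence $\omega_{ji}=0$, and the pooled covariance is diagonal. The covariance of the group means is then diagonal with $2K$ positive entries. But its rank is at most $K-1$, a contradiction.

For sharpness, let $\theta_w$ and $p_w$ be the nodes and weights of $K$-point Gauss–Legendre quadrature on $[0,1]$. The nodes are distinct and interior, the weights are positive, and the rule is exact up to degree $2K-1$. In group $w$, take $2K-1$ independent Bernoulli$(\theta_w)$ predictors. A point with $k$ successes has pooled probability $\int_0^1\theta^k(1-\theta)^{2K-1-k}\,d\theta$. This is the urn law with $\pi=\gamma=1/2$. ∎
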